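# The Cost of Restarts in Regret-Minimizing Double Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret-Minimizing Double Oracle (RMDO) solves a zero-sum extensive-form game by restarting a regret minimizer in each of $k$ growing restricted games. Its known guarantees charge one worst-case solve per restricted game. We prove that this charge is necessary when best responses are computed exactly by backward induction. The proof covers a class of deterministic minimizers that includes CFR, CFR+, discounted CFR and predictive CFR+.

Take any game with $n$ information sets and at most $a$ actions at each, on which the minimizer needs $\tau$ iterations to give each player a $\gamma$-optimal average strategy. For every $N$ we construct a game with $n+O(a+N)$ information sets in which RMDO forms $O(a+N)$ restricted games and runs at least $N\tau$ iterations before any of them contains a $10^{-6}\gamma$-equilibrium. This holds for every best-response schedule and every tie-breaking rule.

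For simultaneous vanilla CFR with $60\le k\le|S|$, $|A|\ge3$ and small $\epsilon$, we obtain the sample complexity lower bound $\Omega(k\min\{k,|A|\}|S|^3/\epsilon^2)$ in games with a pure equilibrium. It matches the known bounds for Periodic Double Oracle when $|A|\le k$ and for extensive-form Online Double Oracle when $|A|\ge k$. For even $k$ with $2|A|+4\le k\le |S|/4$ and a small initial threshold, we also match the $4^k$ term in the bound for Extensive-Form Double Oracle.

## 1. Introduction

Large extensive-form games (EFGs) often have a Nash equilibrium (NE) that uses few of the available actions. Double Oracle methods (McMahan et al., 2003) try to exploit this. They solve a restricted game, enlarge it with best responses, and repeat. Online Double Oracle (Dinh et al., 2022) and Extensive-Form Double Oracle (XDO; McAleer et al., 2021) solve the restricted games by regret minimization.

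Tang et al. (2023) placed these methods in one framework, RMDO, whose instances differ in how often they compute best responses. Suppose there are $k$ restricted games, $|S|$ information sets and at most $|A|$ actions at each. Their Periodic Double Oracle (PDO) reaches an $\epsilon$-NE with sample complexity $O(k|A||S|^3/\epsilon^2)$, and their bound for XDO contains a factor $4^k$.

These bounds look pessimistic. Consecutive restricted games may differ by one action, yet each is charged the full worst-case cost of Counterfactual Regret Minimization (CFR). Moreover, an intermediate restricted game only has to reveal a new action, which a crude solution might do. One might therefore expect a better analysis or a better schedule to remove the factor $k$.

We show that neither can. Our main result is a product theorem: any game can be embedded in a larger one so that RMDO has to solve it from scratch $N$ times. The number of information sets grows only additively in $N$. The proof treats the minimizer as a black box with two elementary properties, so it applies to CFR+ and its relatives without knowledge of their convergence rates. It bounds the time until the restricted game *contains* an approximate equilibrium, so changing the output rule does not help either. We then apply the theorem to simultaneous vanilla CFR and match the sample complexities of Tang et al. (2023) jointly in $k$, $|A|$, $|S|$ and the accuracy, in the parameter ranges of Section 4.

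## 2. Preliminaries

### 2.1 Two-Player Zero-Sum Extensive-Form Games

All games are finite, two-player and zero-sum, with perfect recall and payoffs in $[-1,1]$. We write $|S|$ for the number of information sets (**infosets**), not histories, and $|A|$ for the largest number of actions at an infoset.

Strategies are represented, and averaged, in sequence form. Player 1 maximizes the bilinear expected payoff $v(x,y)$, and $v^*$ is the value of the game. The **suboptimality** of a strategy is
$$\operatorname{sub}(x)=v^*-\min_y v(x,y),\qquad \operatorname{sub}(y)=\max_x v(x,y)-v^*.$$
The **exploitability** of a profile is the sum of its two suboptimalities. In an **$\epsilon$-NE** neither player can gain more than $\epsilon$ by deviating, so the exploitability is at most $2\epsilon$.

The **instantaneous regret** of an action at an infoset $s$ is the gain to its owner when, playing to reach $s$, the owner replaces its distribution at $s$ by that action.

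### 2.2 Regret Minimization Algorithms

We consider deterministic minimizers that start from the uniform strategy. At every infoset, a fixed rule maps the instantaneous regrets seen there so far to the next distribution. Updates are either simultaneous or alternating in a fixed order. Under alternation, the second player's $t$-th update is made against the first player's $(t+1)$-st strategy. The average after $t$ iterations weights iterates $1,\dots,t$ in proportion to fixed positive numbers $w_1,\dots,w_t$.

**Definition 2.1.** Such a minimizer is **admissible** if it has the following properties.

- **(A1)** Multiplying all regrets at an infoset by one positive constant does not change the play there.
- **(A2)** At a two-action infoset, an action that was weakly better at every update so far gets probability at least $1/2$. If there has been an update and the action was strictly better at every one, it gets probability $1$.

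CFR (Zinkevich et al., 2007), CFR+ (Tammelin, 2014), linear and discounted CFR (Brown and Sandholm, 2019) and predictive CFR+ (Farina et al., 2021) are admissible. Each keeps positively homogeneous scores, plays in proportion to their positive parts, and plays uniformly if no score is positive. In (A2) the worse action never has a positive regret, so it never has a positive score. An action that is always strictly better has a positive score from the first update on.

By **vanilla CFR** we mean regret matching (Hart and Mas-Colell, 2000) at every infoset, with simultaneous updates and uniform weights.

**Definition 2.2.** The **solving time** $\tau(G,\gamma)$ is the least $t$ such that, when the minimizer runs on $G$, each player has had an average strategy of suboptimality at most $\gamma$ at some iteration up to $t$. We write $\tau^*(n,a,\gamma)$ for its supremum over games with at most $n$ infosets and at most $a$ actions at each.

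For vanilla CFR, $\tau^*(n,a,\gamma)=O(an^2/\gamma^2)$ (Zinkevich et al., 2007).

### 2.3 Double Oracle Methods

RMDO keeps a **population** of allowed actions at every infoset, and these define the restricted game. A **best response** (BR) is computed exactly by backward induction on counterfactual values, with arbitrary tie-breaking. It names one action at every infoset, and all these actions join the population, as in XDO. The initial population consists of the BRs to the uniform strategies.

The minimizer runs in the restricted game. At a **check**, both players' BRs to its current average are added. If the population grows, a new **window** begins, and the minimizer restarts with its regrets and averages erased.

A **schedule** is any rule that decides when to check. It may be adaptive, may depend on the game, and may order extra restarts. Every frequency function of Tang et al. (2023) is a schedule.

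**Definition 2.3.** The **discovery time** $T_\epsilon$ of a run is the number of iterations completed before the restricted game first contains an $\epsilon$-NE of the full game.

Before this time no strategy profile supported on the population is an $\epsilon$-NE. This includes the last-window average and the overall average. For sample complexity, we charge an iteration one unit per infoset of the restricted game. Our lower bounds charge nothing for checks.

The closest earlier work is that of Tang et al. (2024). Their Adaptive Double Oracle (AdaDO) has sample complexity $\tilde O(k|A|X^3/\epsilon^2)$, where $X\le|S|$ counts the infosets of the final restricted game. What they call the lower bound of RMDO is the minimum of an upper bound over frequency functions. Similarly, the exponential cost of XDO in both papers comes from substituting a worst-case rate into an upper bound. We know of no earlier games that attain these bounds.

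Tang et al. (2024) and Wang et al. (2026) identify restarts as a source of inefficiency and propose ways to retain past information. Zhang and Sandholm (2024) prove exponential lower bounds on the number of rounds of plain Double Oracle with exact restricted solutions. We borrow from their bigger-number game the idea of revealing one action at a time, but our concern is the work inside each round. Regret lower bounds for game trees (Zhou et al., 2020; Soleymani et al., 2026) use externally chosen losses and do not control a self-play run.

## 3. A Product Theorem for Regret-Minimizing Double Oracle

Throughout, $\kappa=10^{-6}$. We have not optimized constants.

**Theorem 3.1.** Fix an admissible minimizer. Let $G$ have $n\ge1$ infosets with at most $a\ge2$ actions at each, and let $N\ge1$ and $0<\gamma\le1$. There is a game $H$ with $n+4a+3N+8$ infosets and at most $a$ actions at each, on which RMDO, under every schedule and every tie-breaking rule, has at most $2a+2N+2$ windows and satisfies
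$$T_\epsilon\ \ge\ N\,\tau(G,\gamma)\qquad\text{for all }\epsilon\le\kappa\gamma .$$

### 3.1 Solving One Game Many Times

Suppose player 2 is the slower player in $G$. We let player 1 choose between playing $G$ and taking an **offer** that pays slightly more than the value of $G$. An offer becomes a best response only when player 2's average strategy is nearly optimal. Once it has been found, player 2 finds a **veto** against it. Player 1 then returns to $G$, which must be solved again to reveal the next offer. The last offer has no veto, and every approximate equilibrium uses it.

Three further devices make this work for an unknown minimizer and an arbitrary schedule.

1. A loading phase forces every action of $G$ into the population.
2. Dominated dummy actions cancel the effect that the offers have on $G$ in the uniform first iterate. The run on $G$ is then reproduced exactly.
3. In each window after the first, a veto has a cost only against the first iterate. This cost makes a BR strictly avoid premature vetoes, but does not make the minimizer abandon old ones.

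Appendix A.1 defines the resulting game $H=H(G,a,N,\gamma)$. Put $k=2a+2N+2$, number the windows from $0$, and call the $N$ windows $2a+2,2a+4,\dots,k-2$ **slow**. Let $\bar y^t$ be player 2's average after $t$ iterations on $G$ alone, and let $\omega_t=w_1/(w_1+\dots+w_t)$.

**Lemma 3.2.** For every admissible minimizer and every run on $H$, the following hold.

- **(a)** Window $k-1$, if reached, never ends. No earlier restricted game contains a $\kappa\gamma$-NE of $H$.
- **(b)** Every earlier window that is not slow ends at its first check.
- **(c)** The restricted game of a slow window contains all infosets of $G$. A check made $t$ iterations after the latest restart leaves this window open if $\operatorname{sub}(\bar y^t)>\gamma$, and ends it if $\operatorname{sub}(\bar y^t)<\gamma/2$.
- **(d)** In a slow window, $t$ iterations after the latest restart, the average profile has exploitability at least $(\operatorname{sub}(\bar y^t)/36+\omega_t)/700$ in the restricted game.

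Moreover, $H$ has a pure NE if player 2 has a pure optimal strategy in $G$.

Lemma 3.2 and Theorem 3.1 are proved in Appendices B.1 and B.2.

### 3.2 The Best Possible Schedule

Consider the games with at most $|S|$ infosets and $|A|$ actions on which no run has more than $k$ windows. For each, take the least $T_\epsilon$ over all schedules and tie-breaking rules. Let $T^*(|S|,|A|,k,\epsilon)$ be the supremum of this quantity over these games.

**Corollary 3.3.** For every admissible minimizer, $|S|\ge k\ge60$, $|A|\ge2$ and $0<\epsilon\le\kappa$,
$$\Big\lfloor \frac k{20}\Big\rfloor\,\tau^*\Big(\Big\lfloor\frac{|S|}2\Big\rfloor,\min\Big\{|A|,\Big\lfloor \frac k{20}\Big\rfloor\Big\},\frac\epsilon\kappa\Big)\ \le\ T^*(|S|,|A|,k,\epsilon)\ \le\ k\,\tau^*\Big(|S|,\min\{|A|,k\},\frac\epsilon2\Big).$$

The proof is in Appendix B.3. Up to constant factors in the parameters, the worst-case discovery time of RMDO is $k$ times the worst-case solving time of its minimizer, even if the schedule is tuned to the game.

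## 4. Lower Bounds for Schemes of Frequency Function

To obtain explicit rates, we need a game in which one player's average stays suboptimal at every early iteration. The following one uses duplicated actions, as do the clone games of McAleer et al. (2021).

**Lemma 4.1.** There is an absolute constant $c>0$ with the following property. For integers $h,\mu\ge1$ and $0<\gamma\le1/300$, there is a game with $2h+2$ infosets and at most $2\mu+1$ actions at each, in which player 2 has a pure optimal strategy and vanilla CFR gives $\operatorname{sub}(\bar y^t)>\gamma$ for all $t\le c\mu h^2/\gamma^2$.

The game is described in Appendix A.2, and the proof is in Appendix B.4.

### 4.1 Online, Periodic and Adaptive Double Oracle

**Theorem 4.2.** Let the minimizer be vanilla CFR. Let $|S|\ge k\ge60$, $|A|\ge3$ and $0<\epsilon\le\kappa/300$. There is a game with at most $|S|$ infosets, at most $|A|$ actions at each, and a pure NE, on which every run of RMDO has at most $k$ windows and
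$$T_\epsilon=\Omega\big(k\min\{k,|A|\}\,|S|^2/\epsilon^2\big).$$
The sample complexity of these iterations is $\Omega(k\min\{k,|A|\}|S|^3/\epsilon^2)$.

The proof is in Appendix B.5. The minimum cannot be dropped, because $k$ windows allow at most $k$ actions per infoset.

Vanilla CFR solves the same game directly in $O(|A||S|^2/\epsilon^2)$ iterations. For $|A|\le k$, Double Oracle is therefore slower than its own minimizer by a factor $\Omega(k)$, although the game has an equilibrium of the smallest possible support.

### 4.2 Extensive-Form Double Oracle

In the form analyzed by Tang et al. (2023), XDO keeps a counter $j$, initially $0$. It checks when the restricted exploitability is at most $\epsilon_0/2^j$, and then increments $j$ and restarts.

**Theorem 4.3.** Let $|A|\ge3$, let $k$ be even with $2|A|+4\le k\le|S|/4$, and let $0<\epsilon_0\le\kappa$. There is a game with at most $|S|$ infosets, at most $|A|$ actions at each, and a pure NE, such that the following hold for all $\epsilon\le\kappa$.

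- **(a)** With vanilla CFR, XDO has exactly $k$ windows and $T_\epsilon=\Omega(4^k|A||S|^2/\epsilon_0^2)$. Its sample complexity is $\Omega(4^k|A||S|^3/\epsilon_0^2)$.
- **(b)** With any admissible minimizer whose weights are $w_t=t^p$, $p\ge0$, XDO has $T_\epsilon=\Omega\big((2^k/\epsilon_0)^{1/(p+1)}\big)$.

The proof is in Appendix B.6. Taking $k=\Theta(|S|)$ shows that XDO needs exponentially many iterations to reach a fixed accuracy, with CFR+ as well as with CFR.

**Table 1.** Sample complexity with vanilla CFR, in the parameter ranges of Theorems 4.2 and 4.3. XODO is extensive-form Online Double Oracle.

| Method | Upper bound (Tang et al., 2023; 2024) | Matched by |
|---|---|---|
| XODO | $k^2\lvert S\rvert^3/\epsilon^2$ | Theorem 4.2, $\lvert A\rvert\ge k$ |
| PDO (fixed period), AdaDO | $k\lvert A\rvert\lvert S\rvert^3/\epsilon^2$ | Theorem 4.2, $\lvert A\rvert\le k$ |
| XDO | $k\lvert A\rvert\lvert S\rvert^3/\epsilon^2+4^k\lvert A\rvert\lvert S\rvert^3/\epsilon_0^2$ | Theorems 4.2 and 4.3 |

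## 5. Conclusion

With an admissible minimizer and exact backward-induction best responses, RMDO can be forced to repeat a full solve in a constant fraction of its windows. For vanilla CFR, in the range of Theorem 4.2 with $|A|\le k$, no schedule improves on the bound of PDO by more than a constant factor. Removing the factor $k$ requires a change to some other part of the method. Our results do not cover warm starts, sampled minimizers, approximate best responses, or oracles that add only the actions a response actually reaches.

## Appendix A. Description of the Games

We specify each game by the players' infosets, the parent sequence of each infoset, and a payoff function. A function has **range $L$** if it is the expected payoff of a game tree that respects these parent sequences and has payoffs in $[-L,L]$.

Ranges add under sums. Given two trees with ranges $L_1$ and $L_2$, let an unobserved chance move select tree $i$ with probability $L_i/(L_1+L_2)$, and divide that tree's payoffs by this probability.

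### A.1 The Game $H(G,a,N,\gamma)$

**Decisions.** Put $e=a+1$ and $K=e+N+1$. Player 1 has **options** $0,\dots,K$, and player 2 has options $0,\dots,e$. Options $1,\dots,a$ are **loaders**. Options above $e$ are **offers**.

A player selects an option by descending a chain of infosets $C_j$, starting at the highest option. At $C_j$ the player either *takes* option $j$ or *passes* to $C_{j-1}$. Passing at $C_1$ selects option $0$. Taking an option $j\ge e$ leads to a further infoset with actions *real* and *dummy*. The player's infosets from $G$ lie below option $e$ followed by *real*.

All loaders, and all offers except $K$, are **vetoable**. For each vetoable option, the opponent has a separate infoset with empty parent sequence and actions *accept* and *veto*.

Let $p_j$ and $q_j$ be the probabilities that players 1 and 2 select option $j$. For an option $j$ of either player, let $d_j$ be the conditional probability of *dummy* and $r_j$ the probability that the opponent vetoes it, with $r_K=0$. Let $x,y$ be the strategies used at the infosets of $G$, and let $x^\circ,y^\circ$ be the uniform ones.

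**Side payments.** An option pays its owner the following amount.

| Option | Payment |
|---|---|
| $0$ | $-20$ plus the mean of $r_l$ over the owner's vetoable options $l$ |
| loader $j$ | $c_j-16r_j$ |
| $e$ | $-4d_e$ |
| offer $j$ | $c_j-50r_j-4d_j$ |

The constants are
$$c_j=3-\frac ja\quad(1\le j\le a),\qquad c_{e+1}=1,\qquad c_j=\frac\gamma{72}\Big(1+\frac{K-j}N\Big)\quad(e+2\le j\le K).$$
They decrease strictly in $j$, and the last group lies in $[\gamma/72,\gamma/36)$.

Let $F_i$ be the expected payment from player $i$'s option. In its tree, player $i$ selects an option and, where applicable, *real* or *dummy*. The opponent then acts at the corresponding veto infoset, if there is one. For option $0$, chance chooses this infoset uniformly. Thus $F_1$ has range $54$ and $F_2$ has range $20$.

**Interaction.** Let $u$ be the bilinear form of $G$ after subtracting $v^*$ from every terminal payoff and dividing by $36$. Define
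$$\tilde x=p_e(1-d_e)\,x,\qquad \hat x=\tilde x+\Big(3p_ed_e+2\sum_{j>e}p_jd_j\Big)x^\circ,$$
and define $\tilde y,\hat y$ in the same way for player 2. These vectors are linear in the player's sequence-form strategy in $H$.

At an infoset $s$ of $G$, let $\alpha_j(s)$ be the $j$-th action, or the last action if there are fewer than $j$. For a sequence-form vector $\xi$ of either player in $G$, put
$$\phi_j(\xi)=(4n)^{j-a}\sum_s\sum_{\alpha\ne\alpha_j(s)}\xi(s,\alpha)\quad(1\le j<a),\qquad \phi_a=-\sum_{j<a}2^{j-a}\phi_j .$$
Then
$$\sum_{j=1}^a2^j\phi_j=0. \tag{1}$$
Now set
$$I=u(\hat x,\hat y)+\sum_{j=1}^a p_j\phi_j(\tilde y)-\sum_{j=1}^aq_j\phi_j(\tilde x),\qquad U=I+F_1-F_2 .$$

To realize $u(\hat x,\hat y)$, let both players select their options and choose *real* or *dummy*. Give each player the coefficient $0$, $1$, $2$ or $3$ that these choices have in $\hat x$ or $\hat y$. If both coefficients are nonzero, play $G$, with chance moving uniformly for any player who chose *dummy*, and multiply the payoff $u$ by both coefficients. Otherwise pay $0$. The range is $9\cdot2/36=1/2$.

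To realize a double sum in $\phi_j$, let chance choose $s$ uniformly and let its owner act along the owner's path to $s$. Leaving this path pays $0$. The double sum has range $n$, so each $\phi_j$ has range $1/4$. Hence $I$ has range $1$ and $U$ has range $75$.

**Initialization.** Call *pass*, *accept*, *dummy* and the actions $\alpha_a(s)$ the **default** actions. Write $X,Y$ for sequence-form strategies on all infosets defined so far, and $X^\circ,Y^\circ$ for the uniform ones. Let $\Psi_i$ be player $i$'s total sequence-form weight on non-default actions, divided by that player's number of infosets. It has range $1$.

Give each player one more two-action infoset with empty parent sequence, at which a **decoy** is played with probability $z_i$. Its role resembles that of the setup action of Abernethy et al. (2026). The payoff of $H$ is $1/700$ times
$$U(X,Y)-2z_2\big[U(X,Y^\circ)+\Psi_1(X)\big]-2z_1\big[U(X^\circ,Y)-\Psi_2(Y)\big]+153(z_2-z_1). \tag{2}$$
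Expression (2) has range $75+152+152+306=685$, so $H$ has payoffs in $[-1,1]$.

Besides the infosets of $G$, there are $2a+N+3$ chain infosets, $N+3$ real/dummy infosets, $2a+N$ veto infosets and $2$ decoy infosets. This makes $4a+3N+8$ new infosets, each with two actions.

### A.2 The Game of Lemma 4.1

Put $\theta=300\gamma\le1$ and $D=2h$. Player 2 descends through levels $D,\dots,1$. At each level, player 2 stops with one of $\mu$ copies of Heads, stops with one of $\mu$ copies of Tails, or continues. Let $b$ be the probability of Heads minus that of Tails, and let $\rho$ be the probability of continuing at every level.

Player 1 has two infosets with empty parent sequence. At the first, player 1 picks a sign in $\{+1,-1\}$, with mean $\sigma$. At the second, player 1 picks a bit in $\{0,1\}$, with mean $g$. The payoff to player 2 is $1/126$ times
$$(b\sigma+\theta\rho)+g(50b+75). \tag{3}$$
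The two terms have ranges $1$ and $125$.

## Appendix B. Proofs

By (A1), we may omit the factors $1/700$ and $1/126$ when following a run.

### B.1 Proof of Lemma 3.2

**Step 1: the initial population.** The brackets in (2) are at most $76$ in absolute value, and $2\cdot76<153$. Each decoy is therefore strictly dominated and never enters the population.

Against the uniform opponent, player $i$'s payoff depends on its other infosets only through $-\Psi_i$. So the initial BR picks the default action at each of them. From then on, the minimizer and the BRs see the payoff $U$ at these infosets.

**Step 2: the worth of an option.** Define the **worth** of an option as its payment plus $I$ for player 1, or its payment minus $I$ for player 2, conditional on selecting it. The opponent's side payment does not depend on this selection, so the infosets $C_j$ compare worths. In particular, a BR at $C_j$ compares the best worth of option $j$ with the best worth among all lower options.

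We have $|I|\le1$, and $I=0$ under option $0$. Hence, for every profile,

- option $0$ is worth between $-20$ and $-19$;
- a loader is worth at least $-15$, and at most $-4$ if $r_j\ge1/2$;
- option $e$ is worth at least $-3$ if $d_e\le1/2$;
- an offer is worth at most $-23$ if $r_j\ge1/2$;
- an offer followed by *real* is worth exactly $c_j-50r_j$;
- *real* is strictly better than *dummy*.

**Step 3: regular populations.** Call a population **regular** if it allows all default actions and all *real* actions, and each player has a **top option** $J\ge1$ such that

- *take* is allowed exactly at $C_1,\dots,C_J$;
- the opponent may veto every vetoable option below $J$, and none above $J$.

Consider a run of the minimizer from a restart in a regular population. Superscripts denote iterations. We state four facts for player 1's options, and they hold equally for player 2's.

(i) *For $e\le j\le J$, we have $d_j^1=1/2$, and $d_j^t=0$ for $t\ge2$.* This follows from Step 2 and (A2).

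(ii) *We have $p_0^1=2^{-J}$ and $p_j^1=2^{j-J-1}$ for $1\le j\le J$. For $t\ge2$, $p_0^t=0$.* The first iterate is uniform, and *take* is always strictly better at $C_1$.

(iii) *Every allowed veto always has probability at least $1/2$. At player 1's first update, all allowed vetoes have the same probability.* Vetoing option $j$ gains player 2
$$\beta_jp_j-p_0/n_V, \tag{4}$$
where $\beta_j\in\{16,50\}$ and $n_V$ is the number of player 1's vetoable options. For $j\le J$, fact (ii) makes (4) positive against the first iterate and nonnegative against all later ones. So (A2) gives the first claim. At player 1's first update, the allowed vetoes all have probability $1/2$, unless player 2 has already updated once, in which case they all have probability $1$.

(iv) *A BR to the average vetoes exactly the vetoable options $j\le J$.* The first iterate has positive weight. So the average of (4) is positive for $j\le J$ and negative for $j>J$.

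**Step 4: windows $0,\dots,2a$.** While both top options are at most $a$, all iterates have $\hat x=\tilde x=0$ and $\hat y=\tilde y=0$. Against such a strategy, loader $j$ is worth $c_j-16r_j$, the best worth of option $e$ lies in $[-1/4,1/4]$, and the best worth of offer $j$ is $c_j\le1$.

In window $0$, both players select option $0$. The first check adds every *real* action and *take* at $C_1$. It adds no other *take*, because loader $1$ has the largest worth. By (4), it adds no veto.

We claim that for $1\le j\le a$, windows $2j-1$ and $2j$ have regular populations with both top options equal to $j$. The vetoes against loader $j$ are absent in the first of these windows and present in the second.

In window $2j-1$, loader $j$ is worth more than every higher option, so a check adds no *take*. By (iv), it adds the vetoes against $j$.

In window $2j$, all allowed options are worth at most $-4$, by (iii). By (iv), a check adds no veto. If $j<a$, the only *take* it adds for each player is at $C_{j+1}$. This proves the claim. If $j=a$, the check adds *take* at $C_e$ for both players. It also adds *take* at $C_{e+1}$ for player 1, since $c_{e+1}=1>1/4$, and it adds no higher *take*.

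Thus each of these windows ends at its first check. The checks may also add actions of $G$, which does not affect the argument above. We now show that they add all of them.

Consider window $2j-1$ with $j<a$. At every update, *take* is strictly better at $C_j$. So the average has $\bar p_j\ge1/2$. At the infosets of $G$, player 2's BR minimizes $\sum_{l=1}^{j}\bar p_l\phi_l(y)$, whose coefficients are nonnegative. Put $\delta=(4n)^{j-a}$. At an infoset $s$, any action other than $\alpha_j(s)$ has counterfactual cost at least $\delta/2$. Playing $\alpha_j$ at $s$ and everywhere below it costs at most $\frac12\cdot\frac{\delta}{4n}\cdot n=\delta/8$. The BR therefore picks $\alpha_j(s)$ at every $s$. The same holds for player 1.

The actions $\alpha_a(s)$ were allowed initially. So from window $2a+1$ on, the restricted game contains all infosets and actions of $G$.

**Step 5: exact simulation.** Suppose the population is regular and allows all actions of $G$. Suppose player 2's top option is $e$, player 1's top option $J$ satisfies $e<J<K$, and the veto against $J$ is allowed. We claim that at every iteration $t\ge2$ after a restart, both players select option $e$ and *real* with probability $1$.

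At $C_e$, taking is worth at least $-3$ and passing is worth at most $-4$ at every update, by (i), (iii) and Step 2. By (A2), both players take at $C_e$ for $t\ge2$.

Next consider $C_j$ with $e<j\le J$. At player 1's first update, (i) and (iii) show that each allowed offer $l$ is worth
$$c_l-50r-2+u(x^\circ,\hat y),$$
with a common $r\ge1/2$. This decreases strictly in $l$ and is at most $-23$, whereas options $0,\dots,e$ are worth at least $-20$. Every lower option is therefore strictly better than $j$, and so is passing. At each later update, by induction and (A2), passing leads to option $e$ with probability $1$. It is again strictly better. Together with (i), this proves the claim.

It follows that for $t\ge2$,
$$\hat x^t=x^t,\qquad \hat y^t=y^t,\qquad \sum_{j=1}^ap_j^t\phi_j=0,\qquad \sum_{j=1}^aq_j^t\phi_j=0. \tag{5}$$
These identities also hold for $t=1$. The last two follow from (ii) and (1). For the first two, (i) and (ii) give
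$$\hat x^1=\Big(2p_e^1+\sum_{j>e}p_j^1\Big)x^\circ=\big(2^{e-J}+1-2^{e-J}\big)x^\circ=x^\circ,\qquad \hat y^1=2q_e^1y^\circ=y^\circ .$$

By (5), at every update the regrets at the infosets of $G$ equal $1/36$ times the regrets that the same strategies produce in $G$. By (A1) and induction on the updates, $(x^t,y^t)$ is exactly the minimizer's run on $G$. This holds in each of the update orders.

Averaging (5), the best worth of player 1's option $e$ at a check after $t$ iterations is
$$\max_xu(x,\bar y^t)=\operatorname{sub}(\bar y^t)/36\ \ge\ 0.$$
Every other allowed option has negative worth. At $C_{J+1}$, the BR therefore compares $\operatorname{sub}(\bar y^t)/36$ with $c_{J+1}\in[\gamma/72,\gamma/36)$. It passes if $\operatorname{sub}(\bar y^t)>\gamma$ and takes if $\operatorname{sub}(\bar y^t)<\gamma/2$. At every higher $C_j$ it passes, since $c_j<c_{J+1}$. By (iv), no veto is added. So *take* at $C_{J+1}$ is the only action that a check can add.

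**Step 6: the remaining windows.** We show by induction that for $1\le l\le N+1$, window $2a+2l-1$ has a regular population in which player 1's top option is $J=e+l$ and cannot be vetoed. Step 4 gives the case $l=1$.

Let $l\le N$. Offer $J$ followed by *real* is worth $c_J$, which exceeds the worth of every higher offer. By (iv), the first check therefore adds exactly the veto against $J$. Window $2a+2l$ then satisfies the hypotheses of Step 5. It can end only by adding *take* at $C_{J+1}$, which completes the induction.

For $l=N+1$, the window has index $k-1$ and allows every action except the decoys, so it never ends. This proves (b), (c) and the first part of (a).

**Step 7: values.** Let $X^*$ select option $K$, play *real* and veto everything. Then $I=0$, $F_1=\gamma/72$ and $F_2\le0$, so $X^*$ guarantees $U\ge\gamma/72$.

Let $Y^*$ select option $e$, play *real*, use an optimal strategy of $G$ and veto everything. Against it, $F_2=0$, option $K$ is worth at most $\gamma/72$, and every other option is worth at most $0$.

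Hence $(X^*,Y^*)$, with no decoys, is an NE of $H$ with value $\gamma/50400$. It can be chosen pure if player 2 has a pure optimal strategy in $G$. Before window $k-1$, option $K$ is not allowed. Every restricted strategy of player 1 then has suboptimality at least $\gamma/50400>2\kappa\gamma$ in $H$. This completes (a).

In a slow window, $Y^*$ with only the allowed vetoes shows that the restricted game has value at most $0$. Against player 2's average, let player 1 select option $e$, play *real*, best respond to $\bar y^t$ and veto everything. This is a restricted strategy. By (5), it gives $I=\operatorname{sub}(\bar y^t)/36$, and $F_1=0$. No option now pays player 2 a positive amount. The options below $e$ pay at most $-13$ and have average probability $\omega_t/2$. So $-F_2\ge\omega_t$, and (d) follows. ∎

### B.2 Proof of Theorem 3.1

Lemma 3.2 holds for every update order. We may therefore rename the players so that $\operatorname{sub}(\bar y^t)>\gamma$ for all $t<\tau(G,\gamma)$. Take $H=H(G,a,N,\gamma)$. By part (a), there are at most $2a+2N+2$ windows, and all $N$ slow windows must end before the restricted game contains a $\kappa\gamma$-NE. By part (c), each of them lasts at least $\tau(G,\gamma)$ iterations. ∎

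### B.3 Proof of Corollary 3.3

For the lower bound, apply Theorem 3.1 with $N=\lfloor k/20\rfloor$, $a=\min\{|A|,N\}$ and $\gamma=\epsilon/\kappa$ to games with at most $\lfloor|S|/2\rfloor$ infosets. The resulting games have at most $|S|/2+7k/20+8\le|S|$ infosets and at most $k/5+2\le k$ windows.

For the upper bound, let $\tau=\tau^*(|S|,\min\{|A|,k\},\epsilon/2)$, which we may assume finite. Check after every iteration and order no extra restarts. Every restricted game has at most $\min\{|A|,k\}$ actions per infoset. Within $k\tau$ iterations, some window survives its first $\tau$ checks. For each player, one of these checks sees an average strategy with restricted suboptimality at most $\epsilon/2$. That check added no action, so a full-game BR to this strategy lies in the restricted game. The two strategies together therefore have full-game exploitability at most $\epsilon$. ∎

### B.4 Proof of Lemma 4.1

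We use the payoff (3), and the notation of this proof is local to it. Always continuing guarantees $\theta$ to player 2, and against $\sigma=g=0$ player 2 receives $\theta\rho$. So always continuing is optimal. A strategy with $\rho\le1/2$ has suboptimality at least $\theta/252>\gamma$ after scaling. It therefore suffices to show that $\rho_t\le1/2$ for all $t\le c\mu h^2/\gamma^2$.

**Regret matching.** Let $R$ be a cumulative regret vector and $r$ the next instantaneous regret vector. Regret matching ensures $\langle R^+,r\rangle=0$, so
$$\|(R+r)^+\|^2-\|R^+\|^2=\sum_\alpha\Big[\big((R_\alpha+r_\alpha)^+\big)^2-(R_\alpha^+)^2-2R_\alpha^+r_\alpha\Big]. \tag{6}$$
Each summand lies in $[0,r_\alpha^2]$, and it equals $r_\alpha^2$ when $R_\alpha$ and $R_\alpha+r_\alpha$ are both nonnegative. In particular $\|R^+\|$ never decreases. Monotonicity of this kind is known; see, for example, Anagnostides et al. (2025).

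**The regrets.** The bit $1$ is strictly dominated, so $g_1=1/2$ and $g_t=0$ afterwards. Put
$$Z_t=\sum_{i\le t}(\sigma_i+50g_i),\qquad B_t=\sum_{i\le t}b_i,\qquad W_t=\sum_{i\le t}b_i\sigma_i .$$
Let $V_\ell^t$ be the sum over iterations $1,\dots,t$ of player 2's expected payoff from level $\ell$ on, omitting the term $75g$. Put $V_0^t=\theta t$.

At level $\ell$, the cumulative regrets are $Z_t-V_\ell^t$ for Heads, $-Z_t-V_\ell^t$ for Tails, and $V_{\ell-1}^t-V_\ell^t$ for continuing. Let $M_\ell^t$ be the Euclidean norm of the positive part of this vector of $2\mu+1$ regrets. Player 1's regret for the sign $\pm1$ is $W_t\mp B_t$. Since $b_1=0$,
$$V_D^t=W_t+\theta\sum_{i\le t}\rho_i. \tag{7}$$

We have $Z_1=25$ and $V_\ell^1\in[0,1]$, and all later instantaneous regrets at the levels and at the sign infoset lie in $[-2,2]$. So (6) gives
$$24\sqrt\mu\le M_\ell^t\le26\sqrt{\mu t},\qquad W_t+|B_t|\le3\sqrt t .$$
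Also $|Z_t|-V_D^t\le M_D^t/\sqrt\mu$. With (7), this yields
$$|Z_t|+|B_t|\le29\sqrt t+\theta\sum_{i\le t}\rho_i. \tag{8}$$

Finally, $\sigma_2=0$ and $b_2>0$, so player 1 has a positive sign regret at time $2$, and hence at all later times. For $t\ge2$ it follows that $\sigma_{t+1}$ has the sign of $-B_t$, and that
$$V_D^t\le0\ \Longrightarrow\ W_t\le0\ \Longrightarrow\ |\sigma_{t+1}|=1. \tag{9}$$
The last implication holds because the two sign regrets sum to $2W_t$, so exactly one is positive.

Call level $\ell$ **active** at time $t$ if $|Z_t|-V_\ell^t\ge M_\ell^t/(3\sqrt\mu)$.

**Claim 1.** *If level $\ell<D$ is active at time $t$, then so is level $\ell+1$, and level $\ell+1$ continues with probability at most $1/(\mu+1)$ at iteration $t+1$.*

We have $V_\ell^t<|Z_t|$. So the largest regret at level $\ell+1$ is $|Z_t|-V_{\ell+1}^t$. It is shared by at least $\mu$ stopping actions and is at least $M_{\ell+1}^t/\sqrt{2\mu+1}$. Both statements follow.

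In particular, if some level $\ell\le h$ is active at time $t$, then $\rho_{t+1}\le(\mu+1)^{-h}$. The same bound holds for $\rho_1$.

**Claim 2.** *If $\sum_{j\le\ell}M_j^t\ge2\theta t$, then level $\ell$ is active at time $t$.*

Otherwise, by Claim 1, every level $j\le\ell$ is inactive. At such a level, the stopping actions contribute less than $\frac29(M_j^t)^2$ to the squared norm. Hence $V_{j-1}^t-V_j^t>\frac56M_j^t$. Summing over $j$ and using $-V_\ell^t<M_\ell^t/3$ gives $\theta t>\frac12\sum_{j\le\ell}M_j^t$, a contradiction.

**Claim 3.** *Suppose level $\ell\le h$ is active at times $1,\dots,t-1$, and $\theta\sqrt t\le h\sqrt\mu$. Then $M_\ell^t\ge c_0\sqrt{\mu t}$, where $c_0=1/5000$.*

Put $Q=30\sqrt t$. By Claim 1 and $(\mu+1)^h\ge h\mu$, we have $\theta\sum_{i\le t}\rho_i\le\sqrt t$. So (8) gives $|Z_i|+|B_i|\le Q$ for all $i\le t$.

We first show that $Z$ returns near zero regularly. Take an interval of times $i$ within $[2,t-1]$ on which $Z_i>0$. At every level, Heads has larger regret than Tails, so $b_{i+1}\ge0$. Thus $B$ is nondecreasing on the interval, and the increments $\sigma_{i+1}$ of $Z$ change sign at most once. Summing over the interval,
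$$\sum b_{i+1}\le2Q,\qquad \sum|\sigma_{i+1}|\le4Q .$$
If $V_D^i\le0$, then $|\sigma_{i+1}|=1$ by (9). If $V_D^i>0$, then level $D$ never plays Tails and, by Claim 1, continues with probability at most $1/2$. In that case $b_{i+1}\ge1/2$. So $|\sigma_{i+1}|+2b_{i+1}\ge1$ at every time, and the interval contains at most $8Q$ times. The case $Z_i<0$ is symmetric. Since $Z$ moves by at most $1$ per step, any run of more than $8Q$ consecutive times in $[2,t-1]$ includes one with $|Z_i|\le1$.

Next we show that each return increases the norms. Let $\nu_i=\min\{M_\ell^i,M_D^i\}/\sqrt\mu$. This is nondecreasing and lies in $[24,Q]$. Suppose $|Z_{i_0}|\le1$ with $i_0\ge2$. Put $\nu=\nu_{i_0}$ and $\lambda=\lceil\nu/12\rceil\le Q$, and suppose $i_0+\lambda\le t$.

For $i_0\le i<i_0+\lambda$ we have $|Z_i|\le\nu/12+1$. Levels $\ell$ and $D$ are both active, so all their stopping regrets are at least
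$$\nu/3-2|Z_i|\ \ge\ \nu/6-2\ \ge\ 2 .$$
Hence $V_D^i<0$, and $|\sigma_{i+1}|=1$ by (9). These regrets stay nonnegative in the next step. By (6), the squared norm at each of the two levels grows by at least
$$\mu\big[(\sigma_{i+1}-v)^2+(\sigma_{i+1}+v)^2\big]\ \ge\ 2\mu,$$
where $v$ is that level's expected payoff at iteration $i+1$. Therefore
$$\nu_{i_0+\lambda}^2\ \ge\ \nu^2+\nu/6\ \ge\ (\nu+1/13)^2 .$$

Combining the two parts, $\nu_i$ grows by at least $1/13$ over every block of $\lceil10Q\rceil\le11Q$ steps within $[2,t]$. There are at least $t/(11Q)-2$ disjoint such blocks. So
$$\nu_t\ \ge\ 24+\frac1{13}\Big(\frac t{11Q}-2\Big)\ \ge\ \frac{\sqrt t}{4290},$$
which proves Claim 3.

**Conclusion.** Put $L_\ell=(c_0\ell\sqrt\mu/(4\theta))^2$. We show by induction on $t$ that each level $\ell\le h$ is active at every time $1\le t\le L_\ell$.

Fix such $t$ and $\ell$. For $j\le\ell$, let $t_j=\min\{t,\lfloor L_j\rfloor+1\}$, so that $t_j\ge tj^2/\ell^2$. By the induction hypothesis, level $j$ is active at times $1,\dots,t_j-1$. Also $\theta\sqrt{t_j}\le\theta\sqrt{L_h}\le h\sqrt\mu$. Claim 3 and monotonicity give $M_j^t\ge c_0\sqrt{\mu t}\,j/\ell$. Hence
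$$\sum_{j\le\ell}M_j^t\ \ge\ \frac{c_0\ell\sqrt{\mu t}}2\ \ge\ 2\theta t,$$
and Claim 2 completes the induction.

By Claim 1, $\rho_t\le1/2$ for all $t\le L_h=(c_0/1200)^2\mu h^2/\gamma^2$. ∎

### B.5 Proof of Theorem 4.2

Take $N$, $a$ and $\gamma$ as in Appendix B.3. Then $a\ge3$ and $\gamma\le1/300$. Let $G$ be the game of Lemma 4.1 with $h=\lfloor|S|/4\rfloor-1$ and $\mu=\lfloor(a-1)/2\rfloor$. It has at most $|S|/2$ infosets. So $H(G,a,N,\gamma)$ has at most $|S|$ infosets and at most $k$ windows.

By Lemma 3.2, this game has a pure NE, and $N=\Omega(k)$ slow windows must end before the restricted game contains an $\epsilon$-NE. Each lasts more than
$$c\mu h^2/\gamma^2=\Omega\big(\min\{k,|A|\}|S|^2/\epsilon^2\big)$$
iterations. Each of these iterations costs at least $2h=\Omega(|S|)$. ∎

### B.6 Proof of Theorem 4.3

Put $a=|A|$, $N=k/2-a-1\ge1$ and $\gamma_0=25200\,\epsilon_0\,2^{2-k}$. Since $k\ge10$, we have $\gamma_0\le1/300$. Let $G$ be the game of Lemma 4.1 with accuracy $\gamma_0$, $h=\lfloor|S|/4\rfloor-3$ and $\mu=\lfloor(a-1)/2\rfloor$. The game $H(G,a,N,1)$ has at most $(2h+2)+(2k+3)\le|S|$ infosets, and it has a pure NE.

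By Lemma 3.2(a), the slow window $k-2$ must end before the restricted game contains a $\kappa$-NE. In that window the counter of XDO is at least $k-2$. Suppose the check that ends it comes $t$ iterations after the latest restart. By Lemma 3.2(d),
$$\frac1{700}\Big(\frac{\operatorname{sub}(\bar y^t)}{36}+\omega_t\Big)\ \le\ \epsilon_0\,2^{2-k}. \tag{10}$$

(a) Inequality (10) gives $\operatorname{sub}(\bar y^t)\le\gamma_0$. By Lemma 4.1,
$$t>c\mu h^2/\gamma_0^2=\Omega\big(4^k|A||S|^2/\epsilon_0^2\big),$$
and each of these iterations costs $\Omega(|S|)$.

It remains to count the windows. Vanilla CFR converges, so every window has a check. By Lemma 3.2(d), any check in a slow window has $\operatorname{sub}(\bar y^t)\le25200\epsilon_0<1/2$. By parts (b) and (c) of that lemma, each of the windows $0,\dots,k-2$ therefore ends at its first check. So there are exactly $k$ windows.

(b) Since $\omega_t\ge t^{-(p+1)}$, inequality (10) gives $t^{p+1}\ge2^{k-2}/(700\epsilon_0)$. ∎
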